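# Convergence of an Augmented Lagrangian Decomposition Algorithm to Any Strict Local Minimiser of a Semi-Algebraic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition algorithm of Hours and Jones combines classical multiplier updates with block-coordinate descent (BCD). Its convergence theorem requires a regular KKT point satisfying second-order sufficiency and strict complementarity. It also assumes that the iterates stay near this point and that the multipliers are bounded. For semi-algebraic programs, we prove primal convergence with all of these hypotheses replaced by strict local minimality. No Lagrange multiplier needs to exist. The initial point may lie anywhere in a fixed ball, and the initial multiplier may be of the order of the square root of the penalty. This order is sharp, and the resulting error estimate characterises strict local minimisers. If one multiplier satisfies the second-order sufficient condition, the dual iterates converge too, even when they start far from it.

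## I. Introduction

Predictive control of networked systems leads to non-convex nonlinear programs (NLPs) whose agents are coupled through costs and constraints. Redundant couplings and symmetries can destroy the regularity on which local convergence theory rests.

Hours and Jones [1] solve such programs by a multiplier method whose subproblems are handled by warm-started BCD. Their Theorem 1 gives convergence to an isolated, regular KKT point satisfying strict complementarity and the second-order sufficient condition (SOSC). Confinement of the iterates to a ball around that point and boundedness of the multipliers are further hypotheses.

Other work weakens these assumptions in three directions.

* *Local theory.* The classical analysis [2] allows a distant initial multiplier but needs independent constraint gradients. Fernández and Solodov [3] need no constraint qualification, provided the method starts near a multiplier satisfying SOSC. There are versions for noncritical multipliers [4] and composite problems [5], [6]. The local results for decomposition methods in [7], [8] also use second-order conditions.
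* *Kurdyka–Łojasiewicz arguments.* These avoid second-order conditions, but the results of [9], [10] require a uniformly regular constraint Jacobian.
* *Theory without constraint qualifications.* This establishes approximate stationarity for variants that safeguard the multipliers [11], [12] or use a known feasible point [13]. It does not show attraction to a given minimiser. The unsafeguarded method can fail where a safeguarded one succeeds [14].

For bounded multipliers, it is also classical that the subproblems have local minimisers near an isolated set of local minimisers [2, Ch. 2]. That fact neither bounds the multipliers nor shows that the inner solver finds these points.

We prove that the algorithm of [1] is attracted to **every** strict local minimiser, and more generally to every isolated compact set of local minimisers. We use no second-order condition, constraint qualification or safeguard. To our knowledge, this is the first such result for the method of multipliers. It is a constrained counterpart of the stability theorem of Absil and Kurdyka for gradient flows [15]. The penalty has to grow, as it does in [1], and our rate exponent is not explicit. Under their stronger hypotheses, [3]–[6] give sharper rates and allow bounded penalties.

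The main tool is an inequality showing that large approximate multipliers are nearly orthogonal to the constraint residual. It extends the Łojasiewicz gradient inequality [17] for the squared residual, and it controls both loops. We combine it with the length estimate for descent methods from [16] and a quantitative Sard argument in the manner of Yomdin [18]. A Łojasiewicz inequality was used earlier in [11] to control products of multipliers and residuals in a safeguarded method.

Sections II and III give the background and the problem. Sections IV and V analyse the outer and inner loops, and Section VI contains examples.

## II. Background

Norms are Euclidean, and $d(x,S)$ is the distance from $x$ to $S$. The supremum of an empty family of nonnegative numbers is $0$.

**Definition 1 (Normal cone).** For a closed convex set $\mathcal Z$ and $z\in\mathcal Z$, let
$$\mathcal N_{\mathcal Z}(z):=\{v\mid v^\top(x-z)\le0\ \text{ for all }x\in\mathcal Z\}.$$

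**Lemma 1 (Derivative along a curve).** *Let $f$ be $C^1$ and let $z(\cdot)$ be a $C^1$ curve in $\mathcal Z$, defined on an open interval. Then*
$$|(f\circ z)'(t)|\le d\big(0,\nabla f(z(t))+\mathcal N_{\mathcal Z}(z(t))\big)\,\|z'(t)\|.$$

*Proof.* If $v\in\mathcal N_{\mathcal Z}(z(t))$, then $v^\top z(\cdot)$ is maximal at $t$. Hence $v^\top z'(t)=0$ and $(f\circ z)'(t)=(\nabla f(z(t))+v)^\top z'(t)$. ∎

**Lemma 2 (Standard semi-algebraic facts [19], [20]).**

(a) *Sets and functions defined from semi-algebraic ones by first-order formulas are semi-algebraic. A semi-algebraic set has finitely many connected components, each semi-algebraic.*

(b) *A semi-algebraic set-valued map has a semi-algebraic selection on its domain.*

(c) *For a semi-algebraic family of maps $g_\lambda:D_\lambda\subset\mathbb R\to\mathbb R^j$, there is an integer $q$ such that each $D_\lambda$ splits into at most $q$ pieces. Each piece is a point, or an open interval on which $g_\lambda$ is $C^1$ with monotone coordinates.*

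(d) *If $g$ is semi-algebraic and $g(t)\to0$ as $t\downarrow0$, then $|g(t)|\le t^\gamma$ for some $\gamma>0$ and all small $t>0$.*

By (c), a semi-algebraic function on $(0,t_0)$ has a limit in $[-\infty,\infty]$ at $0$. If $g$ is also bounded, then $tg'(t)\to0$, since any other limit would make $g$ unbounded.

## III. Problem formulation

We study the program
$$\min_z\ J(z)\quad\text{s.t.}\quad H(z)=0,\quad z\in\mathcal Z:=\mathcal Z_1\times\dots\times\mathcal Z_N\subset\mathbb R^n. \tag{1}$$
Agent $i$ owns the block $z_i$, which lies in a compact polytope $\mathcal Z_i$. The function $J$ collects local and coupling costs, and $H:\mathbb R^n\to\mathbb R^m$ collects local and coupling constraints.

**Assumption 1 (Smoothness and semi-algebraicity).** $J$ and $H$ are $C^2$ and semi-algebraic.

This assumption comes from [1] and holds throughout. The next one replaces Assumption 2 of [1].

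**Assumption 2 (Isolated set of minimisers).** $S$ is a nonempty compact set of feasible points on which $J$ has a constant value $J^*$. Every feasible $z\notin S$ sufficiently close to $S$ satisfies $J(z)>J^*$.

**Remark 1.** A singleton satisfies Assumption 2 exactly when it is a strict local minimiser. The set of global minimisers of a feasible program always satisfies it. Any such $S$ is open and closed in $\{z\in\mathcal Z\mid H(z)=0,\ J(z)=J^*\}$, so it is semi-algebraic by Lemma 2(a).

Define
$$L(z,\nu):=J(z)+\nu^\top H(z),\qquad e(z,\nu):=d\big(0,\nabla_zL(z,\nu)+\mathcal N_{\mathcal Z}(z)\big).$$
The residual $e$ is semi-algebraic. By Lemma 1, at every point of a $C^1$ curve in $\mathcal Z$ and for every $\nu$,
$$|(J\circ z)'+\nu^\top(H\circ z)'|\le e(z,\nu)\,\|z'\|. \tag{2}$$

The multiplier set at a feasible point $z^*$ is the convex, possibly empty, set $\mathcal M:=\{\mu\mid e(z^*,\mu)=0\}$. A multiplier $\mu$ *satisfies SOSC* if $v^\top\nabla^2_{zz}L(z^*,\mu)v>0$ for all $v\ne0$ tangent to $\mathcal Z$ at $z^*$ with $\nabla H(z^*)v=0$ and $\nabla J(z^*)^\top v=0$.

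## IV. Outer loop: Method of multipliers without safeguards

The partially augmented Lagrangian is
$$L_\rho(z,\mu):=L(z,\mu)+\tfrac\rho2\|H(z)\|^2.$$
Its stationarity residual on $\mathcal Z$ equals $e(z,\mu+\rho H(z))$.

### A. Algorithm description

> **Algorithm 1.** Given $z^0\in\mathcal Z$ and $\mu^0\in\mathbb R^m$, repeat for $k=0,1,\dots$
>
> 1. Run Algorithm 2 of Section V on $L_{\rho_k}(\cdot,\mu^k)$, starting from $z^k$, to obtain $z^{k+1}$ with stationarity residual at most $\epsilon_k$.
> 2. Set $\mu^{k+1}=\mu^k+\rho_kH(z^{k+1})$.

In particular, $e(z^{k+1},\mu^{k+1})\le\epsilon_k$. The schedule in [1] is
$$\rho_{k+1}=\beta\rho_k,\qquad \epsilon_{k+1}=\epsilon_k/\rho_k,\qquad\beta>1. \tag{3}$$
We fix any $\bar\epsilon>0$ and allow all parameters such that
$$0<\epsilon_k\le\bar\epsilon,\qquad \rho_{k+1}\ge\rho_k\ge(k+2)^p,\qquad \|\mu^0\|^2\sum_{k\ge0}\rho_k^{-1}\le\delta, \tag{4}$$
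with $p$ and $\delta$ chosen below. Schedule (3) satisfies (4), with $\bar\epsilon=\epsilon_0$, when $\rho_0$ is large and $\|\mu^0\|^2\le\delta(1-\beta^{-1})\rho_0$. Any given $\mu^0$ is therefore admissible for large $\rho_0$.

### B. Convergence analysis

The first lemma requires no bound on the multiplier or on the residual.

**Lemma 3 (Radial inequality).** *There are $\alpha\in(0,1]$ and $\tau_0>0$, with $\tau_0^\alpha\le1/5$, such that*
$$|\nu^\top H(z)|\le\|H(z)\|^\alpha\big(1+e(z,\nu)+\|\nu\|\,\|H(z)\|\big) \tag{5}$$
*for all $\nu\in\mathbb R^m$ and all $z\in\mathcal Z$ with $\|H(z)\|\le\tau_0$.*

*Proof.* Consider a semi-algebraic curve $(z(\tau),\nu(\tau))\in\mathcal Z\times\mathbb R^m$, defined for small $\tau>0$, with $\|H(z(\tau))\|=\tau$. Write $H(z(\tau))=\tau u(\tau)$.

The maps $z$, $u$ and $J\circ z$ are bounded, so $\tau z'$, $\tau u'$ and $\tau(J\circ z)'$ tend to zero. Also $\tau(H\circ z)'=H(z)+\tau^2u'$. Multiplying (2) by $\tau$ gives
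$$|\tau(J\circ z)'+\nu^\top H(z)|\le o(1)\big(e(z,\nu)+\|\nu\|\tau\big). \tag{6}$$
Thus the ratio $|\nu^\top H(z)|/(1+e(z,\nu)+\|\nu\|\tau)$ tends to zero along every such curve.

Let $\psi(\tau)\in[0,1]$ be the supremum of this ratio over all $\nu$ and all $z\in\mathcal Z$ with $\|H(z)\|=\tau$. It is semi-algebraic. If its limit at $0$ were positive, Lemma 2(b) would give a curve on which the ratio stays away from zero. Hence $\psi(\tau)\to0$, and Lemma 2(d) yields (5) after decreasing $\alpha$ and then $\tau_0$. ∎

The next lemma restricts the possible limits of the algorithm. For $t,\rho>0$, set
$$X(t,\rho):=\big\{z\in\mathcal Z\mid\exists\nu:\ e(z,\nu)\le t,\ \ \|\nu\|^2+\rho^2\|H(z)\|^2\le t\rho\big\}.$$

**Lemma 4 (Finitely many limiting values).** *There is a finite set $\mathcal V\subset\mathbb R$ with the following property. If $z^j\in X(t_j,\rho_j)$, $t_j\to0$, $\rho_j\to\infty$ and $z^j\to\bar z$, then $H(\bar z)=0$ and $J(\bar z)\in\mathcal V$.*

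*Proof.* For $v\in J(X(t,\rho))$, select $z\in X(t,\rho)$ with $J(z)=v$, semi-algebraically in $(t,\rho,v)$. Apply Lemma 2(c) to $v\mapsto(z,H(z))$. This splits $J(X(t,\rho))$ into at most $q$ pieces, with $q$ independent of $(t,\rho)$.

On each interval, (2) gives
$$1\le t\|z'\|+\sqrt{t\rho}\,\|(H\circ z)'\|.$$
The coordinates of $z$ and $H(z)$ are monotone there, and $\|H(z)\|\le\sqrt{t/\rho}$. Integration shows that the interval has length at most $\kappa t$, where $\kappa:=n\operatorname{diam}\mathcal Z+2m$.

Let $\mathcal V$ consist of those $v$ such that, for every $t>0$, the inequality $d(v,J(X(t,\rho)))<t$ holds for all sufficiently large $\rho$. Among any $q+1$ points of $\mathcal V$, two must lie within $(\kappa+2)t$ of each other, whatever $t>0$ is. So $\mathcal V$ has at most $q$ elements.

For a sequence as in the statement, $\|H(z^j)\|^2\le t_j/\rho_j\to0$. Fix $t>0$. The semi-algebraic set
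$$\{\rho>0\mid d(J(\bar z),J(X(t,\rho)))<t\}$$
contains $\rho_j$ for all large $j$. It is unbounded, so it contains a half-line. Hence $J(\bar z)\in\mathcal V$. ∎

We need one property of the inner loop. It is proved in Theorem 3, which uses only Lemma 3 from this section.

**Property (P).** *There are $K_1\ge1$ and $\omega_1\in(0,1]$ such that the following holds. Let Algorithm 2 start from $y^0\in\mathcal Z$, with*
$$s:=\|\mu\|^2/\rho\le1,\qquad\omega:=\|H(y^0)\|+\rho^{-1/2}\le\omega_1.$$
*Then it terminates for every positive tolerance, and its iterates satisfy*
$$\max\big\{J(y^l)-J(y^0),\ \|H(y^l)\|,\ \|y^{l+1}-y^l\|\big\}\le K_1(s+\omega^\alpha). \tag{7}$$

**Lemma 5 (Growth of the multipliers).** *Put $c:=2+\bar\epsilon$ and $K_2:=3c^2$. For every $\eta>0$ there are $\delta\in(0,1]$ and $p\ge4/\alpha$ such that, if $\|H(z^0)\|\le\delta$ and (4) holds, then Algorithm 1 is well defined and*
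$$\|\mu^{k+1}\|^2+\rho_k^2\|H(z^{k+1})\|^2\le\|\mu^0\|^2+K_2(k+1)\rho_k^{1-\alpha/2}. \tag{8}$$
*Moreover, every inner iterate $y$ satisfies $J(y)\le J(z^0)+\eta$ and $\|H(y)\|\le\eta$, and every inner step has length at most $\eta$.*

*Proof.* First consider an iteration with $\|\mu^k\|^2\le\rho_k$ and $h:=\|H(z^{k+1})\|\le\tau_0$. Let $W$ be the left side of (8). The multiplier update gives
$$\|\mu^k\|^2=W-2\rho_k(\mu^{k+1})^\top H(z^{k+1}).$$
By (5) and $2\rho_k\|\mu^{k+1}\|h\le W$,
$$W\le\|\mu^k\|^2+h^\alpha\big(2(1+\bar\epsilon)\rho_k+W\big).$$
Since $h^\alpha\le1/5$, this implies $W\le c\rho_k$. Substituting back, we obtain
$$h\le\sqrt{c/\rho_k},\qquad W\le\|\mu^k\|^2+K_2\rho_k^{1-\alpha/2}. \tag{9}$$

We may assume $\eta\le\min\{\tau_0,\omega_1\}$. Define
$$\bar s_k:=\frac{\|\mu^0\|^2}{\rho_k}+K_2k\rho_k^{-\alpha/2},\qquad\bar\omega_0:=\delta+\rho_0^{-1/2},\qquad\bar\omega_{k+1}:=2\sqrt{c/\rho_k}.$$
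Condition (4) gives
$$\sum_{k\ge0}(\bar s_k+\bar\omega_k^\alpha)\le\delta+\delta^\alpha+(K_2+1+2c)\sum_{k\ge0}(k+2)^{1-p\alpha/2}.$$
Choose $\delta$ small and $p$ large so that the right side is at most $\eta/K_1$. Then $\bar s_k\le1$ and $\bar\omega_k\le\omega_1$ for all $k$.

Let $s_k,\omega_k$ be the quantities in (P) for iteration $k$. We claim that $s_k\le\bar s_k$ and $\omega_k\le\bar\omega_k$. This holds for $k=0$.

Suppose it holds up to $k$. Then (P) shows that iterations $0,\dots,k$ terminate at points with $\|H\|\le\eta\le\tau_0$, so (9) applies to each of them. Adding these bounds and using the monotonicity of the penalties gives (8). Since $\rho_{k+1}\ge\rho_k$, inequalities (8) and (9) imply the claim for $k+1$.

The remaining assertions follow from (7) and $K_1\sum_k(s_k+\omega_k^\alpha)\le\eta$. ∎

**Theorem 1 (Local convergence to an isolated set of minimisers).** *Let $S$ satisfy Assumption 2, and let $r>0$. There are $\delta,p,C,\gamma>0$ such that, whenever $d(z^0,S)\le\delta$ and (4) holds, all inner and outer iterates stay within distance $r$ of $S$, and*
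$$d(z^{k+1},S)\le C\left(\epsilon_k+\frac{1+\|\mu^0\|^2}{\rho_k}\right)^{\gamma}\qquad\text{for all }k\ge0. \tag{10}$$
*In particular, $d(z^k,S)\to0$ if $\epsilon_k\to0$. For schedule (3), the convergence is R-linear in $k$.*

*Proof.* Decrease $r$ so that $J>J^*$ at all feasible points with $0<d(z,S)\le2r$. By compactness, there is $\eta\in(0,r)$ such that no $z\in\mathcal Z$ satisfies
$$r\le d(z,S)\le2r,\qquad\|H(z)\|\le\eta,\qquad J(z)\le J^*+2\eta. \tag{11}$$
As $\mathcal V$ is finite, we may also require $\mathcal V\cap(J^*,J^*+2\eta]=\emptyset$.

Take the constants of Lemma 5 for this $\eta$. Decrease $\delta$ so that $d(z^0,S)\le\delta$ implies the hypothesis of that lemma on $H(z^0)$, together with $d(z^0,S)<r$ and $J(z^0)\le J^*+\eta$.

Every iterate then satisfies the last two inequalities of (11), and every step is shorter than $r$. A first iterate at distance at least $r$ from $S$ would satisfy all of (11). Therefore all iterates lie in the compact set
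$$U:=\{z\in\mathcal Z\mid d(z,S)\le r,\ J(z)\le J^*+2\eta\}.$$

Consider the bounded semi-algebraic function
$$\Psi(t):=\sup\{d(z,S)\mid z\in U\cap X(t,\rho),\ \rho\ge1/t\}.$$
Let $\bar z$ be a limit of points admissible in this supremum as $t\to0$. By Lemma 4, $\bar z$ is feasible and $J(\bar z)\in\mathcal V$. Since $\bar z\in U$, we have $J^*\le J(\bar z)\le J^*+2\eta$. Hence $J(\bar z)=J^*$ and $\bar z\in S$.

It follows that $\Psi(t)\to0$. By Lemma 2(d) and boundedness, $\Psi(t)\le C't^{\gamma'}$ for some $C',\gamma'>0$ and all $t>0$.

Finally, put
$$x_k:=\epsilon_k+(1+\|\mu^0\|^2)/\rho_k,\qquad t_k:=x_k+K_2\rho_k^{-\alpha/4}.$$
Since $k+1\le\rho_k^{\alpha/4}$, inequality (8) shows that $z^{k+1}\in X(t_k,\rho_k)$. Also $\rho_k\ge1/t_k$, so $d(z^{k+1},S)\le C't_k^{\gamma'}$. From $1/\rho_k\le x_k\le c$ we get $t_k\le(c+K_2)x_k^{\alpha/4}$, which proves (10). ∎

We now turn to the dual sequence. Following the local saddle-point viewpoint of [21], call $\bar\mu$ an *augmented multiplier* at $z^*$ if $z^*$ locally minimises $L_{\bar\rho}(\cdot,\bar\mu)$ on $\mathcal Z$ for some $\bar\rho$.

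**Theorem 2 (Convergence of the multipliers).** *In Theorem 1, let $S=\{z^*\}$ and $\epsilon_k\to0$.*

(i) *Every limit point of $\{\mu^k\}$ lies in $\mathcal M$. If $\mathcal M=\{\mu^*\}$, then $\mu^k\to\mu^*$.*

*Suppose also that $\rho_{k+1}\ge\beta\rho_k$ for some $\beta>1$ and that $\sum_k\rho_k\epsilon_k<\infty$. Both conditions hold for (3).*

(ii) *If an augmented multiplier exists, then $\{\mu^k\}$ is bounded and $\sum_k\rho_k^2\|H(z^{k+1})\|^2<\infty$.*

(iii) *If some $\mu^*\in\mathcal M$ satisfies SOSC, then $\{\mu^k\}$ converges to an element of $\mathcal M$.*

*Proof.* (i) The first assertion follows from $e(z^{k+1},\mu^{k+1})\to0$ and the closed graph of $\mathcal N_{\mathcal Z}$. Suppose a subsequence of $\{\mu^k\}$ tends to infinity. Dividing the approximate stationarity condition by $\|\mu^k\|$ gives a unit vector $u$ with $-\nabla H(z^*)^\top u\in\mathcal N_{\mathcal Z}(z^*)$. Then $\mathcal M+u\subset\mathcal M$, which is impossible for a singleton.

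(ii) Let $\bar\mu$ be an augmented multiplier and put $g:=L(\cdot,\bar\mu)-J^*$. Then $g\ge-\frac{\bar\rho}2\|H\|^2$ on $\mathcal Z$ near $z^*$. We claim that, for some $\alpha'>0$,
$$(\nu-\bar\mu)^\top H(z)\le\|z-z^*\|^{\alpha'}(1+\|\nu-\bar\mu\|)\|H(z)\|+e(z,\nu) \tag{12}$$
for all $\nu$ and all $z\in\mathcal Z$ near $z^*$.

By Lemma 2(d), it suffices to show that the positive part of
$$\frac{(\nu-\bar\mu)^\top H(z)-e(z,\nu)}{(1+\|\nu-\bar\mu\|)\|H(z)\|}$$
tends to zero, uniformly in $\nu$, as $z\to z^*$ with $H(z)\ne0$. Otherwise, Lemma 2(b) gives a semi-algebraic curve with $z\to z^*$ on which this ratio exceeds a positive constant. By Lemma 2(c), we may parametrise it by $\tau=\|H(z)\|$.

Apply (6) with $g$ and $\nu-\bar\mu$ in place of $J$ and $\nu$. The residual is unchanged, so
$$(\nu-\bar\mu)^\top H(z)\le-\tau(g\circ z)'+o(1)\big(e(z,\nu)+\|\nu-\bar\mu\|\tau\big).$$
The derivative $(g\circ z)'$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule, this limit equals $\lim g(z(\tau))/\tau\ge0$. The ratio thus has nonpositive upper limit, a contradiction. This proves (12).

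Put $\chi_k:=\|\mu^k-\bar\mu\|$, $w_k:=\rho_k\|H(z^{k+1})\|$ and $\xi_k:=\|z^{k+1}-z^*\|^{\alpha'}$. For large $k$, the multiplier update and (12) give
$$\chi_{k+1}^2+w_k^2\le\chi_k^2+2\xi_k(1+\chi_{k+1})w_k+2\rho_k\epsilon_k.$$
By Young's inequality,
$$(1-4\xi_k^2)\chi_{k+1}^2+\tfrac12w_k^2\le\chi_k^2+4\xi_k^2+2\rho_k\epsilon_k.$$
By (10), $\xi_k$ decays geometrically. The product of the factors $(1-4\xi_k^2)^{-1}$ over large $k$ is therefore finite, so $\{\chi_k\}$ is bounded. Consequently $\chi_{k+1}^2+\frac12w_k^2\le\chi_k^2$ up to summable errors. Hence $\{\chi_k\}$ converges and $\sum_kw_k^2<\infty$.

(iii) The cone in SOSC does not depend on the multiplier, so every $\bar\mu\in\mathcal M$ near $\mu^*$ satisfies SOSC. We recall why each such $\bar\mu$ is an augmented multiplier. If it were not, there would be $x_j\to0$ with $z^*+x_j\in\mathcal Z$ and
$$\nabla_zL(z^*,\bar\mu)^\top x_j+\tfrac12x_j^\top\nabla_{zz}^2L(z^*,\bar\mu)x_j+\tfrac j2\|H(z^*+x_j)\|^2\le o(\|x_j\|^2),\qquad x_j\neq0.$$
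The first and third terms are nonnegative. Any limit point $v$ of $x_j/\|x_j\|$ would then lie in the SOSC cone and satisfy $v^\top\nabla^2_{zz}L(z^*,\bar\mu)v\le0$, a contradiction.

By the proof of (ii), $\|\mu^k-\bar\mu\|$ converges for all these $\bar\mu$. Let $\mu',\mu''\in\mathcal M$ be limit points of $\{\mu^k\}$. The affine function
$$\bar\mu\mapsto\|\mu'-\bar\mu\|^2-\|\mu''-\bar\mu\|^2$$
vanishes near $\mu^*$ in the convex set $\mathcal M$, and hence on all of $\mathcal M$. Taking $\bar\mu=\mu'$ gives $\mu'=\mu''$. ∎

**Remark 2.** Under Assumption 2 of [1], $z^*$ is a strict local minimiser and $\mathcal M$ is a singleton. Theorems 1 and 2(i) then give both conclusions of [1, Theorem 1] for Algorithm 1, and also prove its confinement and boundedness hypotheses. We do not know whether the polynomial growth in (4) can be relaxed to $\rho_k\to\infty$.

## V. Inner loop: Proximal BCD with uniform estimates

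Convergence of the inner loop for fixed $(\rho,\mu)$ is shown in [1]. Property (P) requires estimates that remain valid as $\rho$ and $\|\mu\|$ grow.

### A. Algorithm description

> **Algorithm 2.** Start from $y^0\in\mathcal Z$. A *sweep* takes $y^l$ to $y^{l+1}$ by performing, for $i=1,\dots,N$,
> $$y_i\leftarrow\operatorname*{argmin}_{x\in\mathcal Z_i}\ \nabla_{z_i}L_\rho(y,\mu)^\top(x-y_i)+\tfrac12(x-y_i)^\top B_i^l(x-y_i).$$
> Stop after the first sweep at which $e(y,\mu+\rho H(y))\le\epsilon$.

The symmetric matrices $B_i^l$ include the proximal term of [1]. By compactness, there is $\ell>0$ such that $\|\nabla^2_{zz}L_\rho(\cdot,\mu)\|\le\ell\rho$ on $\mathcal Z$ whenever $\rho\ge1$ and $\|\mu\|\le\rho$.

**Assumption 3 (Curvature matrices).** There are $\ell_-,\ell_+>0$ such that, for all such $(\rho,\mu)$,
$$\ell_-\rho I\preceq B_i^l\preceq\ell_+\rho I,\qquad B_i^l\succeq\max_{z\in\mathcal Z}\|\nabla^2_{z_iz_i}L_\rho(z,\mu)\|\,I.$$

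We regard this as part of the definition of Algorithm 2. The choice $B_i^l=\ell\rho I$ always satisfies it. The second condition is also imposed in [1]. The first makes the scaling with $\rho$ explicit, and the experiments of [1] use this scaling.

### B. Convergence analysis

The next lemma restates the two descent properties of [1], [16] with their dependence on $\rho$.

**Lemma 6 (Sufficient decrease and relative error).** *Let $\rho\ge1$ and $\|\mu\|\le\rho$. Put $a:=\ell_-/2$, $b:=\ell_++\ell\sqrt N$ and $\sigma_l:=\|y^l-y^{l-1}\|$. For $l\ge1$,*
$$L_\rho(y^l,\mu)\le L_\rho(y^{l-1},\mu)-a\rho\sigma_l^2, \tag{13}$$
$$e(y^l,\mu+\rho H(y^l))\le b\rho\sigma_l. \tag{14}$$
*In particular, Algorithm 2 terminates for every $\epsilon>0$.*

*Proof.* Let $\hat y$ be the point just before block $i$ is updated, $B$ the matrix used, and $x_i:=y_i^l-y_i^{l-1}$. There is $v_i\in\mathcal N_{\mathcal Z_i}(y_i^l)$ with
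$$\nabla_{z_i}L_\rho(\hat y,\mu)+Bx_i+v_i=0.$$
Since $v_i^\top x_i\ge0$, we have $\nabla_{z_i}L_\rho(\hat y,\mu)^\top x_i\le-x_i^\top Bx_i$. By Taylor's formula and Assumption 3, the update lowers $L_\rho$ by at least $\frac12x_i^\top Bx_i$. Summing over the blocks gives (13).

Moreover,
$$\|\nabla_{z_i}L_\rho(y^l,\mu)+v_i\|\le\ell\rho\sigma_l+\ell_+\rho\|x_i\|,$$
which gives (14). In an infinite run, (13) would force $\sigma_l\to0$, so (14) would trigger the stopping test. ∎

**Theorem 3 (Uniform stability of the inner loop).** *Algorithm 2 has Property (P).*

*Proof.* Let $s\le1$ and $\omega\le1$. Then $\rho\ge1$ and $\|\mu\|\le\rho$, so Lemma 6 applies. The function
$$\Phi(y):=J(y)-J(y^0)+\frac{\|\mu+\rho H(y)\|^2}{2\rho}$$
differs from $L_\rho(\cdot,\mu)$ by a constant, and
$$J(y)-J(y^0)\le\Phi(y)\le J(y)-J(y^0)+s+\rho\|H(y)\|^2. \tag{15}$$
Thus $\Phi(y^l)\le\Phi(y^0)\le\rho\omega^2$.

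The function $J$ is bounded on $\mathcal Z$, $\rho\omega^2\ge1$, and $\|\mu\|/\rho\le\omega$. The definition of $\Phi$ and (13) therefore give a constant $K_0\ge1$, independent of $(y^0,\mu,\rho)$, with
$$\|H(y^l)\|\le K_0\omega,\qquad\sigma_l\le K_0\omega. \tag{16}$$
Set $\omega_1:=\tau_0/K_0$ and assume $\omega\le\omega_1$, so that Lemma 3 applies at every iterate.

It remains to bound $J(y^l)$. Let $\Lambda\ge1$ be a Lipschitz constant of $J$ on $\mathcal Z$, and put
$$\Gamma:=\frac{16b}{\alpha a},\qquad R:=(3K_0+\Gamma)\omega^\alpha,\qquad\theta:=s+\Lambda R,\qquad f_l:=\Phi(y^l)/\rho.$$
Note that $\theta\ge\max\{s,\rho^{-\alpha/2}\}$. Call an index $l\ge1$ *early* if $\|y^l-y^0\|\le R$ and $\Phi(y^l)\ge17\theta$.

Let $l$ be early and $h:=\|H(y^l)\|$. By (15), $\rho h^2\ge\Phi(y^l)-\theta\ge16\theta$. Consequently
$$h^2\ge f_l/2,\qquad\rho h\ge4\|\mu\|,\qquad\rho h^{2-\alpha}=(\rho h^2)^{1-\alpha/2}\rho^{\alpha/2}\ge4.$$
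The vector $\nu:=\mu+\rho H(y^l)$ then satisfies $\nu^\top H(y^l)\ge\frac34\rho h^2$ and $\|\nu\|\le\frac54\rho h$. Since $h^\alpha\le1/5$, inequality (5) yields
$$e(y^l,\nu)\ge\tfrac12\rho h^{2-\alpha}-1\ge\tfrac14\rho h^{2-\alpha}\ge\tfrac18\rho f_l^{1-\alpha/2}.$$
By (14), $0<f_l^{1-\alpha/2}\le8b\sigma_l$.

Suppose that $1,\dots,j$ are all early. For $1\le l<j$, concavity and (13) give
$$f_l^{\alpha/2}-f_{l+1}^{\alpha/2}\ge\tfrac\alpha2f_l^{\alpha/2-1}a\sigma_{l+1}^2\ge\frac{\sigma_{l+1}^2}{\Gamma\sigma_l}\ge\frac{2\sigma_{l+1}-\sigma_l}{\Gamma}.$$
Summing and using $f_1\le\omega^2$, we obtain $\sum_{l=2}^j\sigma_l\le\sigma_1+\Gamma\omega^\alpha$. By (16),
$$\|y^{j+1}-y^0\|\le2\sigma_1+\sigma_{j+1}+\Gamma\omega^\alpha\le R.$$
Also $\|y^1-y^0\|\le R$.

So the first index that is not early, if there is one, has $\Phi(y^l)<17\theta$. From then on, $J(y^l)-J(y^0)<17\theta$ by (13) and (15). Before then, $J(y^l)-J(y^0)\le\Lambda R\le\theta$. Together with (16), this proves (7) with $K_1:=17\Lambda(3K_0+\Gamma)$. ∎

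This completes the proofs of Theorems 1 and 2. Polyhedrality was not used, so both also hold for compact convex semi-algebraic sets $\mathcal Z_i$. The last theorem shows that Assumption 2 is exactly the condition for estimate (10).

**Theorem 4 (Converse).** *Let $S$ be a nonempty compact set of feasible points on which $J=J^*$. Suppose there are $\delta,C,\gamma>0$ such that (10) holds for $k=0$ and $\mu^0=0$, for every $z^0\in\mathcal Z$ with $d(z^0,S)\le\delta$, every $\epsilon_0\in(0,\bar\epsilon]$ and all large $\rho_0$. Then $S$ satisfies Assumption 2.*

*Proof.* Let $z^0$ be feasible with $d(z^0,S)\le\delta$. By (13),
$$\Delta:=J(z^0)-J(z^1)-\tfrac{\rho_0}2\|H(z^1)\|^2\ge0.$$
Letting $\rho_0\to\infty$ and then $\epsilon_0\to0$, we deduce from (10) that $J(z^0)\ge J^*$.

Suppose that equality holds for some such $z^0\notin S$. Fix $\epsilon_0$ with $C\epsilon_0^\gamma<d(z^0,S)$, and let $\rho_0\to\infty$. The limit points of $z^1$ are feasible and lie within $\delta$ of $S$. Their cost is at least $J^*$, so $\Delta\to0$.

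By (14), every sweep except the last has $b\rho_0\sigma_l>\epsilon_0$, and hence $\sigma_l\le b\rho_0\sigma_l^2/\epsilon_0$. Then (13) gives
$$\|z^1-z^0\|\le\frac{b\Delta}{a\epsilon_0}+\sqrt{\frac{\Delta}{a\rho_0}}\longrightarrow0.$$
This contradicts $\limsup d(z^1,S)\le C\epsilon_0^\gamma<d(z^0,S)$. ∎

## VI. Examples

All examples use schedule (3) with large $\rho_0$.

**A minimiser without multipliers.** On $[-1,1]^2$, let $J=z_1$ and $H=z_1^3-z_2^2$. The origin is a strict minimiser but not a KKT point. Theorem 1 gives R-linear convergence to it from nearby points, while Theorem 2(i) shows that $\|\mu^k\|\to\infty$. No theorem assuming bounded multipliers covers these runs.

**A distant initial multiplier.** On $[0,1]^2$, let $J=z_1^2+4z_1z_2+z_2^2$ and $H=z_1^2-z_2^2$. At the origin $\mathcal M=\mathbb R$, and SOSC holds exactly when $|\mu|<1$. Regularity and strict complementarity both fail. For $z^0$ near the origin, Theorem 2(iii) gives primal-dual convergence from any $\mu^0$, once $\rho_0$ is large enough.

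**The order $\sqrt{\rho_0}$ is sharp.** On $[0,1]^2$, let
$$J(x,y)=2y-3y^2,\qquad H(x,y)=(x,\,xy).$$
Both $(0,0)$ and $(0,1)$ are strict local minimisers. Take $\epsilon_0=1/2$, $\rho=\rho_0$ and $\mu^0=-3\sqrt\rho\,(1,1)$, and write $z^1=(x,y)$. Then
$$\partial_xL_\rho=\rho x(1+y^2)-3\sqrt\rho\,(1+y).$$
For large $\rho$, the stopping test excludes $x=0$ and $x=1$. Hence $\rho x=3\sqrt\rho\,(1+y)/(1+y^2)+O(1)$, and
$$\partial_yL_\rho=2-6y-\frac{9(1-y^2)}{(1+y^2)^2}+O(\rho^{-1/2})\le-1+O(\rho^{-1/2}).$$
The inequality is checked separately for $y\le1/2$ and $y\ge1/2$.

The stopping test therefore forces $y=1$, so $x=O(\rho^{-1/2})$ and $\mu^1=O(1)$. Theorem 1, applied from iteration $1$, gives $z^k\to(0,1)$, even when $z^0=(0,0)$. Here $\|\mu^0\|^2=18\rho_0$. Thus the dual region of radius proportional to $\rho_0$, available at regular points [1], [2], does not extend to the present setting.

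**Semi-algebraicity cannot be dropped.** Robinson's example [22] has the $C^2$ data $J=z^2$ and $H=z^6\sin(1/z)$, with $H(0)=0$, which we consider on $[-1,1]$. The origin is a strict minimiser and satisfies SOSC. Each point $1/(j\pi)$, paired with its multiplier, is a fixed point of Algorithm 1 for every penalty. These points accumulate at the origin, so the conclusion of Theorem 1 fails.
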